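\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ind}[1]{\mathrm{I}\{#1\}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Poi}{\mathrm{Poi}}

\title{The Poisson Channel with Arbitrarily Many\\ Spurious Counts Known to the Transmitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The peak-limited continuous-time Poisson channel is studied when an adversary adds spurious counts whose times are revealed noncausally to the transmitter alone. Bross, Lapidoth, and Wang showed that random codes achieve the capacity of the channel without such counts, provided that their number grows at most linearly with the duration $T$. Here both the growth condition and the common randomness are removed: deterministic codes achieve the same capacity and dispersion, under the maximal error criterion, against every finite number of spurious counts. Random codes also achieve the same reliability function at all rates between zero and capacity. For random codes with a fixed error probability, the largest number of messages is determined up to a constant factor: relative to the channel without spurious counts, a budget of $n$ counts reduces it by a factor of order $\min\{n+1,\sqrt T\}$. The case $n=0$ determines the third-order term of the ordinary peak-limited Poisson channel under the average error criterion.
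\end{abstract}

\section{Introduction}

A transmitter that knows a disturbance in advance can sometimes make it harmless. The capacity of a discrete memoryless channel with independent and identically distributed (i.i.d.) states known noncausally to the transmitter was found by Gel'fand and Pinsker \cite{gp}. Ahlswede \cite{ahl86} treated arbitrarily varying states over finite alphabets.

The best understood example is the Gaussian channel with additive interference, whose capacity Costa \cite{costa} showed to be that of the channel without interference. With common randomness this holds for arbitrary interference \cite{esz}. The error exponent at high rates \cite{lmk} and the dispersion \cite{jl,scarlett} are also preserved.

For the Poisson channel with peak power $A$ and dark current $\lambda$, and without states, the capacity $C$ is due to Kabanov \cite{kabanov} and Davis \cite{davis}, and the reliability function $E(R)$ to Wyner \cite{wyner}. Sakai, Tan, and Kova\v{c}evi\'c \cite{stk} found the dispersion $V$. Let $\Phi$ be the standard Gaussian distribution function, and put
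\begin{equation}\label{eq:gamma}
 \gamma_T=CT+\sqrt{VT}\,\Phi^{-1}(\epsilon).
\end{equation}
They showed that the number of nats that can be sent in $T$ seconds with average error probability $\epsilon$ lies between $\gamma_T+\frac12\log T-O(1)$ and $\gamma_T+\log T+O(1)$.

The work closest to ours is that of Bross, Lapidoth, and Wang \cite{blw}, where the state consists of spurious counts known noncausally to the transmitter. Their main theorem says that random codes achieve $C$ against an adversary who inserts at most $\nu T$ counts, where $\nu$ is a known constant. Their scheme needs a bound on the number of counts. Its receiver only records which time-slots are occupied, and an unconstrained adversary can occupy them all.

We strengthen this theorem in three ways, for all $A>0$ and $\lambda\ge0$, with no average-power constraint.

First, we let the number of spurious counts be finite but otherwise arbitrary. Random codes then achieve not only $C$ but also $E(R)$, for every $0<R<C$ (Theorem~\ref{thm:exp}).

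Second, we dispense with common randomness. For fixed $\epsilon\in(0,1)$, one deterministic code carries $\gamma_T-O(\log T)$ nats with error probability at most $\epsilon$ for every message and every state (Theorem~\ref{thm:det}).

Third, we find what the spurious counts do cost. Against at most $n$ of them, the best random code carries
\begin{equation}\label{eq:intro}
 \gamma_T+\log^+\frac{\sqrt T}{n+1}+O(1)
\end{equation}
nats, uniformly in $0\le n\le\infty$ (Theorem~\ref{thm:size}), where $\log^+=\max\{\log,0\}$. For $n=0$ this closes the gap in \cite{stk} in the peak-limited case. For the adversary of \cite{blw} it shows a loss of $\frac12\log T+O(1)$ nats. Deterministic codes suffer the same loss when the spurious counts form a homogeneous Poisson process (Theorem~\ref{thm:rand}). For deterministic codes against an adversary, we determine neither the reliability function nor the coefficient of $\log T$.

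Several tools are borrowed. Our encoders and decoders select codewords as in the Poisson matching lemma of Li and Anantharam \cite{la}. Modular reduction of known interference goes back to \cite{tomlinson,hm,esz}, and the removal of common randomness by a short prefix to Ahlswede \cite{ahl78,ahl86}. We use anti-concentration to gain a factor $\sqrt T$ as in \cite[Lemma~47]{ppv}, and a single output law for all input compositions as in \cite{tt,stk}. The new ingredients are an auxiliary law under which the spurious counts cancel exactly, a weighting of codewords that yields the dependence on $n$ in \eqref{eq:intro}, and a converse that treats the number of spurious counts as a second message.

Section~\ref{sec:prelim} collects facts about the channel without states. Section~\ref{sec:unlimited} deals with an unconstrained adversary, and Section~\ref{sec:cost} with the cost of the spurious counts.

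\section{Preliminary: the Channel without States}\label{sec:prelim}

An input is a measurable function $x\colon[0,T]\to[0,A]$. It produces a Poisson process $Z$ of intensity $x(t)+\lambda$. We fix $A>0$, $\lambda\ge0$, and $\epsilon\in(0,1)$, and write $z=\Phi^{-1}(\epsilon)$. Logarithms are natural, $0\log^k0=0$, and $0^0=1$. The letter $c$ denotes a positive constant that may change from line to line. Unless stated otherwise, all constants, including those in $O(\cdot)$, depend only on $(A,\lambda,\epsilon)$, and asymptotic estimates hold once $T$ exceeds such a constant.

The function
\[
 I(p)=p(A+\lambda)\log\frac{A+\lambda}{pA+\lambda}+(1-p)\lambda\log\frac{\lambda}{pA+\lambda}
\]
is strictly concave on $[0,1]$ and vanishes at both ends. Let $p^*\in(0,1)$ be its maximizer and let $r=p^*A+\lambda$. Then
\[
 C=I(p^*),\qquad V=p^*(A+\lambda)\log^2\frac{A+\lambda}{r}+(1-p^*)\lambda\log^2\frac{\lambda}{r}>0 .
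\]
Wyner \cite{wyner} proved that, for $0<R<C$, the reliability function under the average error criterion is
\begin{align}
 E(R)&=\max_{\rho,p\in[0,1]}\{E_0(\rho,p)-\rho R\},\label{eq:wyner}\\
 E_0(\rho,p)&=pA+\lambda-\Bigl(p(A+\lambda)^{\frac1{1+\rho}}+(1-p)\lambda^{\frac1{1+\rho}}\Bigr)^{1+\rho}.\nonumber
\end{align}

We shall need estimates that are uniform over inputs. Write $\avg{\cdot}$ for the time average over $[0,T]$. For an input $x$, put
\[
 \xi=x+\lambda,\qquad r_x=\avg{\xi},\qquad f_x=\xi/r_x,\qquad \imath_x=\sum_{t\in Z}\log f_x(t),
\]
with $f_x=1$ if $r_x=0$. The sum is over the counts of $Z$. Their number has law $\Poi(r_xT)$, and their times are i.i.d.\ with density $f_x/T$. Thus $\imath_x$ has mean $TI_x$ and variance $TV_x$, where $I_x=\avg{\xi\log f_x}$ and $V_x=\avg{\xi\log^2f_x}$. Let $\delta_x=T(C-I_x)$.

\begin{lem}\label{lem:input}
There are constants $\eta\in(0,C/2]$ and $\beta\in(0,1)$ for which the following hold. Call $x$ \emph{regular} if $\delta_x\le\eta T$.
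\begin{itemize}
\item[(a)] Every input satisfies $0\le\delta_x\le CT$, $V_x\le c$, and $T(r_x-r)^2\le c\,\delta_x$.
\item[(b)] A regular input satisfies $r_x\ge r/2$, $V_x\ge V/2$, and $\avg{\sqrt{f_x}}\le\beta$.
\item[(c)] For a regular input, uniformly in $u\in\mathbb R$,
\[
 \Pr[\imath_x\le\gamma_T+u]=\Phi\Bigl(z+\frac{u+\delta_x+O(\sqrt{\delta_x})}{\sqrt{TV_x}}\Bigr)+O(T^{-1/2}).
\]
\item[(d)] For a regular input, $\imath_x$ falls in any given interval of length one with probability at most $c/\sqrt T$. This remains true if the intensity of $Z$ is halved.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Let $\varphi(v)=v\log(v/r)-v+r$. Then $I_x=\avg{\varphi(\xi)}-\varphi(r_x)$, and in particular
\[
 I(p)=p\varphi(A+\lambda)+(1-p)\varphi(\lambda)-\varphi(pA+\lambda).
\]
Since $\varphi(r)=\varphi'(r)=0$ and $I'(p^*)=0$, we get $\varphi(\lambda)=\varphi(A+\lambda)=C$. Because $\varphi''\ge1/(A+\lambda)$,
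\begin{equation}\label{eq:deficit}
 D\triangleq C-I_x\ge\frac{\avg{x(A-x)}+(r_x-r)^2}{2(A+\lambda)} .
\end{equation}
Jensen's inequality gives $I_x\ge0$. For $k=2,3$ we have
\[
 \avg{\xi|\log f_x|^k}\le4\avg{\xi|\log\xi|^k}+4r_x|\log r_x|^k\le c .
\]
This proves (a).

For small $\eta$, \eqref{eq:deficit} gives $r_x\ge r/2$ for regular $x$. Round $x(t)$ to the nearer of $0$ and $A$, obtaining an on-off input $\hat x$ of duty cycle $\hat p$. By \eqref{eq:deficit}, $\avg{|x-\hat x|}=O(D)$ and $|\hat p-p^*|=O(\sqrt D)$. On $[0,A+\lambda]\times[r/2,A+\lambda]$, the function $(v,v')\mapsto v\log^2(v/v')$ is H\"older continuous of order $1/2$ in $v$ and Lipschitz in $v'$. Hence
\[
 |V_x-V|\le c\bigl(|r_x-r|+\avg{|x-\hat x|}^{1/2}+|\hat p-p^*|\bigr)=O(\sqrt D).
\]
For small $\eta$ this yields $V_x\ge V/2$. It also yields
\begin{equation}\label{eq:var}
 \sqrt{TV_x}=\sqrt{TV}+O(\sqrt{\delta_x}).
\end{equation}
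Since $f_x$ is bounded by a constant, $f_x\log f_x-f_x+1\le(f_x-1)^2\le c(\sqrt{f_x}-1)^2$. Averaging over time gives
\[
 \frac{C}{2(A+\lambda)}\le \frac{I_x}{r_x}\le 2c\bigl(1-\avg{\sqrt{f_x}}\bigr),
\]
which completes (b).

The Berry--Esseen inequality for Poisson sums \cite{ks} concerns a sum of $\Poi(\Lambda)$ many i.i.d.\ copies of a variable $X$. It says that the distribution function of the standardized sum is within $\E|X|^3/(\sqrt\Lambda\,(\E X^2)^{3/2})$ of $\Phi$. For $\imath_x$ this bound equals $\avg{\xi|\log f_x|^3}/(\sqrt T\,V_x^{3/2})=O(T^{-1/2})$, and halving the intensity multiplies it by $\sqrt2$. This proves (d) and, with \eqref{eq:var}, also (c).
\end{IEEEproof}

For $p\in(0,1)$, let
\begin{equation}\label{eq:N}
 N_1\sim\Poi\bigl(p(A+\lambda)T\bigr),\qquad N_0\sim\Poi\bigl((1-p)\lambda T\bigr)
\end{equation}
be independent. If $x$ is on-off with duty cycle $p$, then $\imath_x$ has the law of
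\[
 \imath(p)=N_1\log\frac{A+\lambda}{pA+\lambda}+N_0\log\frac{\lambda}{pA+\lambda}.
\]
Suppose that $p^*\le p\le p^*+T^{-1/2}$. Then $\delta_x=T(C-I(p))=O(1)$. Summing Lemma~\ref{lem:input}(d) over the intervals $(u+i,u+i+1]$, $i\ge0$, with weights $e^{-i}$ gives
\[
 \E\min\{1,e^{u-\imath(p)}\}\le\Pr[\imath(p)\le u]+c/\sqrt T .
\]
By Lemma~\ref{lem:input}(c), a sufficiently large constant $b_0$ therefore satisfies
\begin{equation}\label{eq:b0}
 \E\min\{1,e^{\gamma_T-b_0-\imath(p)}\}\le\epsilon-\frac3{\sqrt T},\qquad p^*\le p\le p^*+T^{-1/2}.
\end{equation}

Like \cite{wyner} and \cite{blw}, we divide time into slots. The next lemma controls the resulting approximation.

\begin{lem}\label{lem:slots}
Divide $[0,T]$ into $d$ equal slots. Let the input in slot $i$ be $AB_i$, where the $B_i$ are i.i.d.\ $\Ber(p)$, and let $Z_i$ be the number of counts of $Z$ in that slot. There is a coupling with \eqref{eq:N} such that, except with probability at most $(A+\lambda)^2T^2/d$,
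\[
 \max_iZ_i\le1,\qquad\sum_iB_iZ_i=N_1,\qquad\sum_i(1-B_i)Z_i=N_0 .
\]
\end{lem}

\begin{IEEEproof}
Let $a=(A+\lambda)T/d$, which we may assume is below one, and let $a_1=pa$ and $a_0=(1-p)\lambda T/d$. Compare $(B_iZ_i,(1-B_i)Z_i)$ with a pair of independent Poisson variables of means $a_1,a_0$. Both pairs equal $(1,0)$, $(0,1)$, and $(0,0)$ with probabilities at least $a_1(1-a)$, $a_0(1-a)$, and $1-a_0-a_1$, respectively. These sum to at least $1-a^2$. Couple the slots independently and apply the union bound.
\end{IEEEproof}

\section{Unlimited Spurious Counts}\label{sec:unlimited}

We use the model of \cite{blw}. A state $s$ is the counting function of finitely many spurious counts in $[0,T]$, some of which may coincide. Their number is denoted by $|s|$. The receiver observes
\begin{equation}\label{eq:model}
 Y(t)=Z(t)+s(t),\qquad t\in[0,T].
\end{equation}
A deterministic code with $M$ messages consists of a measurable encoder $(m,s)\mapsto x$ and a measurable decoder that sees only $Y$. In a random code, both also depend on common randomness, which is independent of the message and hidden from the adversary. We write $e(m,s)$ for the error probability given message $m$ and state $s$, averaged over any common randomness. In this section $|s|$ is not constrained.

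\subsection{Random Codes against Unconstrained States}

\begin{thm}\label{thm:exp}
For $0<R<C$, let $e^*(T,R)$ be the infimum of $\sup_{m,s}e(m,s)$ over random codes with $\lceil e^{RT}\rceil$ messages. Then
\[
 \lim_{T\to\infty}-\frac1T\log e^*(T,R)=E(R).
\]
The same holds if the error probability is averaged over the messages, or if any upper bound is imposed on $|s|$.
\end{thm}

The proof rests on a bound in which the state does not appear.

\begin{prop}\label{prop:oneshot}
Let $p\in(0,1)$ and $0\le g_0<1<g_1$ satisfy $pg_1+(1-p)g_0=1$, and put $\theta=\max\{g_0,1/g_1\}$. For all $T>0$ and all positive integers $M,d$, there is a random code such that, for every $m$ and $s$,
\begin{equation}\label{eq:oneshot}
 e(m,s)\le\E\min\{1,Mg_1^{-N_1}g_0^{-N_0}\}+\frac{(A+\lambda)^2T^2}{d}+d\theta^{d-1},
\end{equation}
with $N_0,N_1$ as in \eqref{eq:N}. The code uses $s$ and $Y$ only through their numbers of counts in $d$ equal slots, taken modulo $2d+1$.
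\end{prop}

\begin{IEEEproof}
Let $\pi(0)=p(g_1-1)=(1-p)(1-g_0)$, and set
\[
 \pi(j)=\begin{cases}\pi(0)\,g_1^{\,j},&j<0,\\ \pi(0)\,g_0^{\,j},&j\ge0.\end{cases}
\]
The negative integers receive total mass $p$ and the others receive $1-p$. So $\pi$ is a probability law, and
\begin{equation}\label{eq:shift}
 \pi(j+1)=\begin{cases}g_1\pi(j),&j<0,\\ g_0\pi(j),&j\ge0,\end{cases}
 \qquad\qquad\sum_{|j|\ge d}\pi(j)\le\theta^{d-1}.
\end{equation}
(For $g_0=0$, it is a reflected geometric law, like the queue-length law of the exponential server in \cite{av}.)

Let $\mathcal G=\mathbb Z_{2d+1}^d$, with residues represented by $-d,\dots,d$. Let $\Pi$ be the law on $\mathcal G$ of $d$ i.i.d.\ samples from $\pi$, conditioned on all lying in this range. Write $\mathbf s,\mathbf Z,\mathbf Y\in\mathcal G$ for the reduced vectors of slot counts, so that $\mathbf Y=\mathbf s+\mathbf Z$. A positive number divided by zero is read as $+\infty$.
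\begin{itemize}
\item \textbf{Codebook:} For each message $m$ and each $\mathbf u\in\mathcal G$, draw an independent exponential variable $\zeta(m,\mathbf u)$ of mean one.
\item \textbf{Encoder:} Find the vector $\mathbf U$ that minimizes $\zeta(m,\mathbf u)/\Pi(\mathbf s-\mathbf u)$. Put $\mathbf W=\mathbf s-\mathbf U$ and $B_i=\ind{W_i<0}$. Send $AB_i$ in slot $i$.
\item \textbf{Decoder:} Find the pair $(m',\mathbf u)$ that minimizes $\zeta(m',\mathbf u)/\Pi(\mathbf Y-\mathbf u)$, and output $m'$.
\end{itemize}

The encoder compares independent exponential variables whose rates $\Pi(\mathbf s-\mathbf u)$ sum to one. Hence $\mathbf W\sim\Pi$, whatever $m$ and $s$ are. The minimum value $\Theta$ is exponential of mean one and independent of $(\mathbf W,\mathbf Z)$.

At the decoder, the pair $(m,\mathbf U)$ has value $\Theta\,\Pi(\mathbf W)/\Pi(\mathbf W+\mathbf Z)$. Given $(\Theta,\mathbf W,\mathbf Z)$, the smallest value among pairs with $m'\ne m$ is exponential of rate $M-1$, so it is at most $v$ with probability at most $Mv$. Averaging first over $\Theta$ gives
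\[
 e(m,s)\le\E\min\Bigl\{1,\frac{M\,\Pi(\mathbf W)}{\Pi(\mathbf W+\mathbf Z)}\Bigr\}.
\]
By \eqref{eq:shift}, we can couple $\mathbf W$ with $d$ unconditioned i.i.d.\ samples from $\pi$ so that, except with probability at most $d\theta^{d-1}$, the two vectors agree and all $|W_i|<d$. For unconditioned samples the $B_i$ are i.i.d.\ $\Ber(p)$, and Lemma~\ref{lem:slots} applies. Outside the two exceptional events no coordinate wraps around, and \eqref{eq:shift} gives
\[
 \Pi(\mathbf W+\mathbf Z)/\Pi(\mathbf W)=g_1^{N_1}g_0^{N_0}.
\]
This proves \eqref{eq:oneshot}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exp}]
The adversary may choose $s=0$. For this one state, common randomness cannot reduce the least average error probability, so Wyner's converse bounds the exponent by $E(R)$.

For achievability, fix $\rho\in[0,1]$ and $p\in(0,1)$, and use Gallager's tilting \cite{gallager}:
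\[
 g_i=\frac{(iA+\lambda)^{1/(1+\rho)}}{\bar g}\quad(i=0,1),\qquad \bar g=p(A+\lambda)^{\frac1{1+\rho}}+(1-p)\lambda^{\frac1{1+\rho}} .
\]
Using $\min\{1,v\}\le v^\rho$ and the Poisson generating function, the expectation in \eqref{eq:oneshot} is at most
\[
 M^\rho\,\E\bigl[g_1^{-\rho N_1}g_0^{-\rho N_0}\bigr]=M^\rho e^{T(\bar g^{1+\rho}-pA-\lambda)}=M^\rho e^{-TE_0(\rho,p)}.
\]
Let $d\to\infty$ with $T$ fixed, and optimize over $\rho$ and $p$.
\end{IEEEproof}

A second choice of parameters will be used repeatedly. Take $p=p^*$, $g_i=(iA+\lambda)/r$, and $d=\lceil T^3\rceil$. Then $g_1^{N_1}g_0^{N_0}=e^{\imath(p^*)}$, and the last two terms of \eqref{eq:oneshot} are $O(1/T)$. By \eqref{eq:b0}, the resulting random code can have
\begin{equation}\label{eq:base}
 M=\lfloor e^{\gamma_T-b_0}\rfloor,\qquad\sup_{m,s}e(m,s)\le\epsilon-\frac2{\sqrt T}.
\end{equation}

\subsection{Deterministic Codes against Unconstrained States}

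The adversary may now know both the code and the message. Let $M_{\rm d}(T,\epsilon)$ be the largest size of a deterministic code with $e(m,s)\le\epsilon$ for all $m$ and all $s$.

\begin{thm}\label{thm:det}
For every $A>0$, $\lambda\ge0$, and $\epsilon\in(0,1)$,
\[
 \log M_{\rm d}(T,\epsilon)=CT+\sqrt{VT}\,\Phi^{-1}(\epsilon)+O(\log T).
\]
In particular, the capacity of \eqref{eq:model} with deterministic codes, maximal error probability, and no state constraint is $C$.
\end{thm}

\begin{IEEEproof}
The upper bound follows by taking $s=0$ and using either \cite{stk} or Proposition~\ref{prop:conv} below.

For the lower bound we use a prefix of $O(\log T)$ seconds followed by an information phase of $T$ seconds. This suffices because $\gamma_{T+O(\log T)}=\gamma_T+O(\log T)$, and unused time can be ignored.

For the information phase, draw $J=\lceil T^4\rceil$ independent realizations of the code \eqref{eq:base}. The error probability of a realization depends on the state only through $\mathbf s\in\mathcal G$. Call a realization \emph{good} for $(m,\mathbf s)$ if this error probability is at most $\epsilon-T^{-1/2}$. By Markov's inequality, a realization fails to be good with probability at most
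\[
 \frac{\epsilon-2T^{-1/2}}{\epsilon-T^{-1/2}}\le1-T^{-1/2}.
\]
The probability that some pair $(m,\mathbf s)$ has no good realization is thus at most $M(2d+1)^de^{-J/\sqrt T}$. This is below one for large $T$, since $\log\bigl(M(2d+1)^d\bigr)=O(T^3\log T)$. Fix $J$ realizations among which every pair has a good one. The transmitter, knowing $(m,\mathbf s)$ in advance, uses the first good one. It remains to send its index in the prefix, with error probability at most $T^{-1/2}$ for every state.

Consider first a single bit $a\in\{0,1\}$, sent over an interval of length $T_1=256(A+\lambda)/A^2$. If the interval contains $j$ spurious counts, send the constant $x\in[0,A)$ for which
\[
 j+(x+\lambda)T_1\equiv aAT_1/2\pmod{AT_1}.
\]
The receiver reduces its count modulo $AT_1$ and picks the nearer of $0$ and $AT_1/2$ on the circle. An error requires the count of $Z$ to deviate from its mean by at least $AT_1/4$. By Chebyshev's inequality, this has probability at most $1/16$.

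Now use $k=\lceil64\log T\rceil$ such intervals. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ words. Greedy selection therefore gives at least $e^{k/8}\ge J$ words at pairwise distances greater than $k/4$. Encode the index by one of them and decode to the nearest word. Given the message and the state, the bit errors are independent. By Hoeffding's inequality again, at least $k/8$ of them occur with probability at most $e^{-k/128}\le T^{-1/2}$. The total error probability is thus at most $\epsilon$.
\end{IEEEproof}

\section{The Cost of Spurious Counts}\label{sec:cost}

By Theorem~\ref{thm:det}, spurious counts cost at most $O(\log T)$ nats. We now find the cost to within a constant in two settings: random codes against an adversary with a given budget, and deterministic codes against homogeneous Poisson counts.

\subsection{Random Codes against Constrained States}

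For $n\in\{0,1,\dots,\infty\}$, let $M^*(T,\epsilon,n)$ be the largest size of a random code with $\frac1M\sum_me(m,s)\le\epsilon$ for every state with $|s|\le n$. The code may depend on $n$.

\begin{thm}\label{thm:size}
For every $A>0$, $\lambda\ge0$, and $\epsilon\in(0,1)$, there are constants $c$ and $T_0$ such that, for all $T\ge T_0$ and all $n\in\{0,1,\dots,\infty\}$,
\[
 \Bigl|\log M^*(T,\epsilon,n)-CT-\sqrt{VT}\,\Phi^{-1}(\epsilon)-\log^+\frac{\sqrt T}{n+1}\Bigr|\le c .
\]
The same holds if the random code must satisfy $e(m,s)\le\epsilon$ for each message.
\end{thm}

For $n=0$ and average error probability, random and deterministic codes are equivalent. The third-order term of the ordinary peak-limited Poisson channel is therefore $\frac12\log T+O(1)$.

The converse follows from the next proposition, which charges the code for the uncertainty in the number of spurious counts.

\begin{prop}\label{prop:conv}
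Let $K$ be a nonnegative integer random variable with law $(w_k)$ and variance at most $\sigma^2T$. Let the state be independent of the message and consist, given $K$, of $K$ i.i.d.\ uniform points in $[0,T]$. Put $\kappa=\sum_kw_k^2$. For large $T$, every code whose error probability, averaged over the message and the state, is at most $\epsilon$ satisfies
\[
 M\le c\,\kappa\sqrt T\,e^{\gamma_T}.
\]
Here $c$ and the threshold on $T$ depend only on $(A,\lambda,\epsilon,\sigma)$.
\end{prop}

\begin{IEEEproof}
By fixing the common randomness, we may assume that the code is deterministic. We list the counts with the spurious ones first, and show that the likelihood ratios for different values of $K$, once truncated, are almost orthogonal.

\emph{Step 1: A reference law.} Let $\bar k=\E K$ and $\omega_k=1+(k-\bar k)^2/T$, so that $\sum_kw_k\omega_k\le1+\sigma^2$. Let $q$ be the probability law on the nonnegative integers with
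\[
 q(\ell)\propto\bigl(1+(\ell-\bar k-rT)^2/T\bigr)^{-1}.
\]
The normalizing sum is at most $c\sqrt T$. Under the law $Q$, let $L\sim q$ and, independently, let $t_1,t_2,\dots$ be i.i.d.\ uniform on $[0,T]$. Let $\mathcal D_m$ be the event that the decoder outputs $m$ when the counts are $t_1,\dots,t_L$. These events are disjoint.

Fix $m$, and suppress it in the notation. Let $x_k$ be the input chosen for the state $t_1,\dots,t_k$, and write $f_k=f_{x_k}$, $\delta_k=\delta_{x_k}$, and $\Lambda_k=r_{x_k}T$. Let $\Poi_\Lambda(\cdot)$ denote the Poisson mass function, which vanishes on negative integers. Define $P_k$ by
\[
 \frac{dP_k}{dQ}=\frac{\Poi_{\Lambda_k}(L-k)}{q(L)}\,e^{\imath_k},\qquad \imath_k=\sum_{i=k+1}^L\log f_k(t_i).
\]
Under $P_k$, the points $t_1,\dots,t_k$ are uniform. Given them, $t_{k+1},\dots,t_L$ form a Poisson process of intensity $x_k+\lambda$. Thus message $m$ is decoded correctly with probability $\sum_kw_kP_k(\mathcal D_m)$, and $\imath_k$ is conditionally distributed as $\imath_{x_k}$.

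By Lemma~\ref{lem:input}(a), $(\Lambda_k-rT)^2/T\le c\,\delta_k$, so
\[
 \frac1{q(\ell)}\le c\sqrt T\,\omega_k(1+\delta_k)\Bigl(1+\frac{(\ell-k-\Lambda_k)^2}{T}\Bigr).
\]
The quantity $\Poi_{\Lambda_k}(j)\bigl(1+(j-\Lambda_k)^2/T\bigr)$ is always at most $1+\Lambda_k/T\le c$. For regular $x_k$ it is at most $c/\sqrt T$. Indeed, $\Lambda_k$ is then of order $T$, we have $\max_j\Poi_\Lambda(j)\le c/\sqrt\Lambda$, and splitting a Poisson variable into two independent halves gives
\[
 (j-\Lambda)^2\,\Poi_\Lambda(j)\le2\Lambda\max_i\Poi_{\Lambda/2}(i).
\]
With $G_k=\omega_k(1+\delta_k)e^{\imath_k}$, we conclude that
\begin{equation}\label{eq:lr}
 \frac{dP_k}{dQ}\le\begin{cases}c\,G_k,&x_k\text{ regular},\\ c\,T^{3/2}\omega_ke^{\imath_k},&\text{otherwise}.\end{cases}
\end{equation}

\emph{Step 2: Large likelihood ratios.} Let $\gamma=\gamma_T+b$, where $b>0$ is a constant to be chosen. Let $\mathcal H_k$ be the event that either $x_k$ is regular and $G_k>e^\gamma$, or $x_k$ is not regular and $\imath_k>(C-\eta/2)T$.

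For regular $x_k$, apply Lemma~\ref{lem:input}(c) with $u=b-\log\omega_k-\log(1+\delta_k)$. The function $\delta-\log(1+\delta)-c\sqrt\delta$ is bounded below on $[0,\infty)$, and $\Phi$ is Lipschitz. Hence
\[
 P_k(\mathcal H_k\mid t_1,\dots,t_k)\le1-\Phi\Bigl(z+\frac{b}{\sqrt{TV_{x_k}}}\Bigr)+\frac{c_2\omega_k}{\sqrt T}\le1-\epsilon-\frac{c_1b-c_2\omega_k}{\sqrt T},
\]
where $c_1,c_2>0$ do not depend on $b$, and $T$ is large in terms of $b$. For nonregular $x_k$, Chebyshev's inequality bounds the left-hand side by $O(1/T)$, so the final bound holds in that case too. Choosing $b=(2+c_2(1+\sigma^2))/c_1$ gives
\begin{equation}\label{eq:high}
 \sum_kw_kP_k(\mathcal H_k)\le1-\epsilon-\frac2{\sqrt T}.
\end{equation}

\emph{Step 3: Almost orthogonality.} Let
\[
 F_k=\frac{dP_k}{dQ}\,\ind{x_k\text{ regular},\ G_k\le e^\gamma}.
\]
We claim that, for all $k,j\ge0$,
\begin{equation}\label{eq:orth}
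 \E_Q[F_kF_{k+j}]\le c\,\beta^j\sqrt{1+j}\;\frac{e^\gamma}{\sqrt T}.
\end{equation}
Condition on $\mathcal T=(t_1,\dots,t_{k+j})$, which determines $x_k$ and $x_{k+j}$. Put $a=\prod_{i=k+1}^{k+j}f_k(t_i)$. We may assume that $x_k$ is regular and $a>0$, since otherwise $F_k$ vanishes on $\{L\ge k+j\}$. In $F_k^2$, bound one factor by \eqref{eq:lr} and use the other to change the measure:
\[
 \E_Q\bigl[F_k^2\,\ind{L\ge k+j}\bigm|\mathcal T\bigr]\le c\,a\,\E\bigl[e^\Gamma\,\ind{N\ge j,\ \Gamma\le\gamma}\bigr].
\]
Here $N\sim\Poi(\Lambda_k)$ and
\[
 \Gamma=\log\bigl(a\,\omega_k(1+\delta_k)\bigr)+\sum_{i=1}^{N-j}\log f_k(t_i'),
\]
where the $t_i'$ are i.i.d.\ with density $f_k/T$ and independent of $N$.

Write $N=N'+N''$ with $N',N''$ independent and $\Poi(\Lambda_k/2)$. Then $\Pr[N'<j]\le cj/\sqrt T$. On $\{N'\ge j\}$, condition on $N'$ and on the first $N'-j$ terms of the sum. Lemma~\ref{lem:input}(d) applies to the remaining $N''$ terms. So the probability that $N\ge j$ and $\Gamma$ lies in a given interval of length one is at most $c(1+j)/\sqrt T$. Summing over the intervals $(\gamma-i-1,\gamma-i]$, $i\ge0$, gives
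\begin{equation}\label{eq:second}
 \E_Q\bigl[F_k^2\,\ind{L\ge k+j}\bigm|\mathcal T\bigr]\le c\,a\,(1+j)\frac{e^\gamma}{\sqrt T}.
\end{equation}
The same estimate with $(k+j,0)$ in place of $(k,j)$ reads $\E_Q[F_{k+j}^2\mid\mathcal T]\le ce^\gamma/\sqrt T$. Since $F_{k+j}$ vanishes unless $L\ge k+j$, the Cauchy--Schwarz inequality yields
\[
 \E_Q[F_kF_{k+j}\mid\mathcal T]\le c\sqrt{a(1+j)}\;\frac{e^\gamma}{\sqrt T}\;\ind{x_k\text{ regular}}.
\]
For regular $x_k$ we have $\E_Q[\sqrt a\mid t_1,\dots,t_k]=\avg{\sqrt{f_k}}^j\le\beta^j$. This proves \eqref{eq:orth}. Because $\sum_kw_kw_{k+j}\le\kappa$ and $\sum_j\beta^j\sqrt{1+j}<\infty$, it follows that
\begin{equation}\label{eq:norm}
 \E_Q\Bigl[\Bigl(\sum_kw_kF_k\Bigr)^2\Bigr]\le\frac{c\,\kappa\,e^\gamma}{\sqrt T}.
\end{equation}

\emph{Step 4: Conclusion.} Split $\mathcal D_m$ into its part in $\mathcal H_k$, its remaining part where $x_k$ is not regular, and its remaining part where $x_k$ is regular. Bound the first by \eqref{eq:high}, the second by \eqref{eq:lr}, and the third by \eqref{eq:norm} and Cauchy--Schwarz:
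\[
 \sum_kw_kP_k(\mathcal D_m)\le1-\epsilon-\frac2{\sqrt T}+cT^{3/2}e^{(C-\eta/2)T}Q(\mathcal D_m)+\sqrt{\frac{c\,\kappa\,e^\gamma\,Q(\mathcal D_m)}{\sqrt T}} .
\]
Average over $m$. The left-hand side becomes at least $1-\epsilon$, and $\sum_mQ(\mathcal D_m)\le1$. By concavity of the square root,
\[
 \frac2{\sqrt T}\le\frac{cT^{3/2}e^{(C-\eta/2)T}}{M}+\sqrt{\frac{c\,\kappa\,e^\gamma}{M\sqrt T}} .
\]
One of the two terms is at least $1/\sqrt T$, so
\[
 M\le c\max\bigl\{T^2e^{(C-\eta/2)T},\ \kappa\sqrt T\,e^\gamma\bigr\}.
\]
By Chebyshev's inequality, $K$ lies with probability at least $3/4$ in a set of at most $4\sigma\sqrt T+1$ integers. By Cauchy--Schwarz, $\kappa\sqrt T$ is therefore bounded below by a positive constant. So the second entry of the maximum is the larger one for large $T$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:size}]
For the upper bound, let $n'=\min\{n,\lfloor\sqrt T\rfloor\}$ and take $K$ uniform on $\{0,\dots,n'\}$. Proposition~\ref{prop:conv} applies with $\sigma=1$ and $\kappa=1/(n'+1)$, and gives the claim.

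For $n+1\ge\sqrt T$, the lower bound is \eqref{eq:base}. Assume from now on that $n+1<\sqrt T$, and use $d=\lceil T^3\rceil$ slots.

A random codeword is a pair $(P,\mathbf B)$. The duty cycle $P$ is uniform on $[p^*,p^*+T^{-1/2}]$ and, given $P$, the bits $B_1,\dots,B_d$ are i.i.d.\ $\Ber(P)$. For a set $\mathcal F$ of slots, define
\[
 \Psi(\mathcal F)=\prod_{i\in\mathcal F}\frac{AB_i+\lambda}{AP+\lambda}.
\]
Since $\E[\Psi(\mathcal F)\mid P]=1$, weighting the law of a codeword by $\Psi(\mathcal F)$ gives a probability law, which we call the \emph{$\mathcal F$-tilted law}. Under it, $P$ is still uniform and the bits are independent given $P$. They are $\Ber(P)$ outside $\mathcal F$ and $\Ber\bigl(P(A+\lambda)/(PA+\lambda)\bigr)$ inside.

Choose a constant $h>0$ such that every nonzero factor of $\Psi$ lies in $[e^{-h},e^h]$, and let
\[
 \chi(\tau)=\max\{e^{-hn},\ \tau,\ \tau^2e^{-hn}\},\qquad\tau>0 .
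\]
Splitting the integral at $e^{-hn}$ and $e^{hn}$ gives
\begin{equation}\label{eq:chi}
 \int_0^\infty\frac{d\tau}{\chi(\tau)}=2hn+2 .
\end{equation}
Let $\mathcal S$ be the set of slots containing a spurious count, and let $\mathcal Y\supseteq\mathcal S$ be the set of slots containing any count.
\begin{itemize}
\item \textbf{Codebook:} For each message, draw an independent unit-rate Poisson process on $(0,\infty)$. Attach an independent random codeword to each of its points $\tau$.
\item \textbf{Encoder:} Among the points of message $m$, find the one that minimizes $\tau/\Psi(\mathcal S)$. Send $AB_i$ in slot $i$, using its codeword.
\item \textbf{Decoder:} Among the points of all messages, find one that maximizes the score $\Psi(\mathcal Y)/\chi(\tau)$, and output its message.
\end{itemize}
Both extrema are attained almost surely, because $\Psi$ is bounded and is positive with positive probability.

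\emph{The transmitted codeword.} By the mapping theorem for Poisson processes, the finite values of $\tau/\Psi(\mathcal S)$ form a unit-rate Poisson process, whose attached codewords are i.i.d.\ with the $\mathcal S$-tilted law. So the chosen codeword has that law. The minimum $\Theta$ is exponential of mean one, and is independent of this codeword and of the channel output. The chosen point satisfies $\tau=\Theta\Psi(\mathcal S)$ and $e^{-hn}\le\Psi(\mathcal S)\le e^{hn}$, whence $\chi(\tau)\le(1+\Theta^2)\Psi(\mathcal S)$. Its score is therefore at least
\begin{equation}\label{eq:score}
 v=\frac{\Psi(\mathcal Y\setminus\mathcal S)}{1+\Theta^2}.
\end{equation}

Given $P$, the slots outside $\mathcal S$ are distributed as in Lemma~\ref{lem:slots}. To apply that lemma, complete them with $|\mathcal S|$ fictitious slots of the same law. These are all empty except with probability at most $n(A+\lambda)T/d$. Using also Chebyshev's inequality, we obtain a coupling under which, except with probability $O(1/T)$,
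\begin{equation}\label{eq:couple}
 \log\Psi(\mathcal Y\setminus\mathcal S)=\imath(P),\qquad|\mathcal Y|\ge N_0+N_1\ge rT/2 .
\end{equation}

\emph{The other codewords.} Fix a set $\mathcal F$ with $|\mathcal F|\ge rT/2$. Under the $\mathcal F$-tilted law, $\log\Psi(\mathcal F)$ falls in any given interval of length one with probability at most $c/\sqrt T$. To see this, distinguish two cases.
\begin{itemize}
\item If $\lambda>0$, then given $P$ it is a constant plus $\log(1+A/\lambda)$ times a binomial variable. The binomial has $|\mathcal F|$ trials and a parameter bounded away from $0$ and $1$, so its atoms are $O(T^{-1/2})$.
\item If $\lambda=0$, it equals $-|\mathcal F|\log P$. The event confines $P$ to an interval of length at most $1/|\mathcal F|$, which has probability at most $\sqrt T/|\mathcal F|$.
\end{itemize}
Changing back to the untilted law and summing a geometric series gives, for every $y>0$,
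\begin{equation}\label{eq:tail}
 \Pr[\Psi(\mathcal F)\ge y]=\E_{\rm tilted}\Bigl[\frac{\ind{\Psi(\mathcal F)\ge y}}{\Psi(\mathcal F)}\Bigr]\le\frac{c}{y\sqrt T}.
\end{equation}

The points of the other messages, with their codewords, are independent of $(\mathcal Y,v)$. When $|\mathcal Y|\ge rT/2$, \eqref{eq:tail} and \eqref{eq:chi} bound the conditional expected number of such points with score at least $v$ by
\[
 M\int_0^\infty\frac{c\,d\tau}{v\,\chi(\tau)\sqrt T}\le\frac{cM(n+1)}{v\sqrt T}.
\]
Substitute \eqref{eq:score}, average over $\Theta$ using $\E[1+\Theta^2]=3$, and then apply \eqref{eq:couple}. For some constant $c_0$, every $m$, and every $s$ with $|s|\le n$,
\[
 e(m,s)\le\E\min\Bigl\{1,\frac{c_0M(n+1)}{\sqrt T}\,e^{-\imath(P)}\Bigr\}+O(1/T).
\]
By \eqref{eq:b0}, this is at most $\epsilon$ when $M=\bigl\lfloor e^{\gamma_T-b_0}\sqrt T/(c_0(n+1))\bigr\rfloor$.
\end{IEEEproof}

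\subsection{Deterministic Codes against Random States}

Finally, let the state be a random counting process $S$ that is independent of the message and has finitely many counts in $[0,T]$ almost surely. Given the input, $Z$ is independent of $S$. The code is deterministic and may depend on the law of $S$. The error probability is averaged over the message and the state. Let $M_S(T,\epsilon)$ be the largest code size at error probability at most $\epsilon$.

In \cite[Theorem~2]{blw}, the capacity of this channel is shown to be $C$ when $\E S(T)=O(T)$. The following result needs no moment condition.

\begin{thm}\label{thm:rand}
For every law of $S$, the reliability function is $E(R)$ for $0<R<C$, and
\[
 \gamma_T-O(1)\le\log M_S(T,\epsilon)\le\gamma_T+\tfrac12\log T+O(1),
\]
with constants that do not depend on the law. If $S$ is a homogeneous Poisson process of intensity $\mu>0$, then
\[
 \log M_S(T,\epsilon)=CT+\sqrt{VT}\,\Phi^{-1}(\epsilon)+O(1),
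\]
where the constant may also depend on $\mu$.
\end{thm}

\begin{IEEEproof}
The random codes of Theorem~\ref{thm:exp} and of \eqref{eq:base} meet their error bounds for every state, and hence on average over $S$. Some realization of each does at least as well on average. This proves the lower bounds.

Conversely, for any code there is a state $s$ whose error probability, averaged over the messages, does not exceed the average over $S$. The receiver of a channel without states can add this fixed $s$ to its output. This gives a code for that channel with the same size and no larger error probability. Wyner's converse and Theorem~\ref{thm:size} with $n=0$ now give the general upper bounds.

If $S$ is homogeneous Poisson, it has the form required in Proposition~\ref{prop:conv}, with $K\sim\Poi(\mu T)$ and $\sigma^2=\mu$. Since $\kappa\le\max_kw_k=O(T^{-1/2})$, that proposition gives $\log M_S(T,\epsilon)\le\gamma_T+O(1)$.
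\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{gp} S.~I. Gel'fand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, 1980.
\bibitem{ahl86} R.~Ahlswede, ``Arbitrarily varying channels with states sequence known to the sender,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~5, 1986.
\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{esz} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.
\bibitem{lmk} T.~Liu, P.~Moulin, and R.~Koetter, ``On error exponents of modulo lattice additive noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~2, 2006.
\bibitem{jl} J.~Jiang and T.~Liu, ``On dispersion of modulo lattice additive noise channels,'' in \emph{Proc. Int. Symp. Wireless Commun. Syst.}, 2011.
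\bibitem{scarlett} J.~Scarlett, ``On the dispersions of the Gel'fand--Pinsker channel and dirty paper coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015; arXiv:1309.6200.
\bibitem{kabanov} Yu.~M. Kabanov, ``The capacity of a channel of the Poisson type,'' \emph{Theory Probab. Appl.}, vol.~23, 1978.
\bibitem{davis} M.~H.~A. Davis, ``Capacity and cutoff rate for Poisson-type channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, no.~6, 1980.
\bibitem{wyner} A.~D. Wyner, ``Capacity and error exponent for the direct detection photon channel, Parts I and II,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~6, 1988.
\bibitem{stk} Y.~Sakai, V.~Y.~F. Tan, and M.~Kova\v{c}evi\'c, ``Second- and third-order asymptotics of the continuous-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, 2020; arXiv:1903.10438.
\bibitem{blw} S.~Bross, A.~Lapidoth, and L.~Wang, ``The Poisson channel with side information,'' arXiv:0906.4643, 2009.
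\bibitem{la} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021; arXiv:1812.03616.
\bibitem{tomlinson} M.~Tomlinson, ``New automatic equaliser employing modulo arithmetic,'' \emph{Electron. Lett.}, vol.~7, 1971.
\bibitem{hm} H.~Harashima and H.~Miyakawa, ``Matched-transmission technique for channels with intersymbol interference,'' \emph{IEEE Trans. Commun.}, vol.~20, no.~4, 1972.
\bibitem{ahl78} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.
\bibitem{ppv} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, 2010.
\bibitem{tt} M.~Tomamichel and V.~Y.~F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~11, 2013.
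\bibitem{ks} V.~Korolev and I.~Shevtsova, ``An improvement of the Berry--Esseen inequality with applications to Poisson and mixed Poisson random sums,'' \emph{Scand. Actuar. J.}, no.~2, 2012.
\bibitem{av} V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{gallager} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, 1965.
\end{thebibliography}

\end{document}
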